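\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\VC}{\ensuremath{\mathsf{VC}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{Short proofs for the VC-dimension of halfplanes\\ with respect to convex sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A family of convex sets in the plane is shattered if each of its subfamilies consists of exactly those members that lie inside some halfplane. Grelier, Ilchi, Miltzow and Smorodinsky proved that the largest shattered family has three members when the sets are pairwise disjoint, and five when they are segments. We give short proofs of both results by looking at the cyclic order of the normals of the halfplanes. For disjoint sets, a separating line and six points on a circle suffice. For segments, we count the swaps made by bubble sort. Neither proof uses the Jordan curve theorem or general position. As a by-product, we find that for $n\ge 7$ the least number of intersecting pairs in a shattered family of $n$ convex sets in the plane is $\binom{n-2}{2}$.
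\end{abstract}

\section{Introduction}

The \VC-dimension of a geometric hypergraph controls the size of its $\varepsilon$-nets and $\varepsilon$-approximations, and through them the quality of many geometric algorithms. The basic example is that of points and halfplanes, where Radon's theorem shows that the dimension is $3$. Grelier, Ilchi, Miltzow and Smorodinsky~\cite{GIMS} replaced the points by convex sets. They showed that the dimension is still $3$ if the sets are pairwise disjoint, although the argument through Radon's theorem no longer applies. In this paper we give a simpler proof of that theorem, and of its companion for segments.

\paragraph*{Preliminaries and previous work}
We write $[n]=\{1,\dots,n\}$. Halfspaces may be open or closed. Convex sets need not be closed or bounded, and segments include their endpoints.

\begin{definition}[\VC-dimension]
Let $C_1,\dots,C_n\subseteq\R^d$. A halfspace $h$ \emph{omits} the index set $I=\{i : C_i\not\subseteq h\}$. The family is \emph{shattered} if every $I\subseteq[n]$ is omitted by some halfspace. The \emph{\VC-dimension} of a family of sets is the supremum of the sizes of its finite shattered subfamilies.
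\end{definition}

This is the notion of~\cite{GIMS}, where $h$ is said to realize the complementary subfamily. The members of a shattered family are non-empty, and its subfamilies are shattered.

The only earlier proofs we know of the bounds $3$ and $5$ are those in~\cite{GIMS}. For disjoint sets, that proof finds a point of each set on the boundary of their common convex hull, builds a curve across the hull, and applies the Jordan curve theorem. For segments, it perturbs the family into general position, pivots a line until it becomes a special common tangent, and enumerates the tangent configurations of two segments. In a related setting, Aronov, Donakonda, Ezra and Pinchasi~\cite{ADEP} used the Hanani--Tutte theorem to bound the \VC-dimension of intersection hypergraphs of pseudo-disks by $4$.

Our tools are classical. Ordering points along a rotating direction gives the allowable sequences of Goodman and Pollack~\cite{GP}. Dobbins, Holmsen and Hubard~\cite{DHH1,DHH2} study convex bodies in the same way, through support functions and sequences of swaps. Lemma~\ref{lem:arc} is a form of the familiar fact that two disjoint convex bodies have only two outer common tangents. Forbidden alternations like the one it provides are studied abstractly under the name of ABAB-free hypergraphs~\cite{AKP,KP}. Finally, the inequality we reach for segments is the one reached in~\cite{GIMS}, and it also rules out a Venn diagram of six ellipses; see~\cite{Gr}.

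\paragraph*{Results}
The first three theorems are due to Grelier et al.~\cite{GIMS}.

\begin{theorem}\label{thm:unbounded}
There are arbitrarily large shattered families of convex sets in the plane, and of pairwise disjoint convex sets in $\R^d$ for each $d\ge3$.
\end{theorem}

\begin{theorem}\label{thm:disjoint}
Every family of pairwise disjoint convex sets in the plane has \VC-dimension at most $3$, and the value $3$ is attained.
\end{theorem}

\begin{theorem}\label{thm:segments}
Every family of segments in the plane has \VC-dimension at most $5$, and the value $5$ is attained.
\end{theorem}

Our contribution lies in the proofs of Theorems~\ref{thm:disjoint} and~\ref{thm:segments}. The first makes two exchanges among six points on a circle. The second sorts the segments in finitely many directions, so that ties and degenerate positions need no separate treatment. The only outside result used for them is that two disjoint non-empty convex sets in the plane are weakly separated by a line. For Theorem~\ref{thm:unbounded} we have nothing to simplify, and we recall the original construction.

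Grelier et al.\ also proved that a shattered family of $n$ convex sets in the plane has at least $n(n-3)/6$ intersecting pairs, and asked for better bounds. Together with a theorem of Erd\H{o}s and Gallai, our approach gives the exact value for $n\ge7$.

\begin{theorem}\label{thm:pairs}
For $n\ge7$, the least number of intersecting pairs in a shattered family of $n$ convex sets in the plane is $\binom{n-2}{2}$.
\end{theorem}

\paragraph*{Structure}
Sections~\ref{sec:unbounded} to~\ref{sec:pairs} prove the four theorems in order. Section~\ref{sec:disjoint}, which contains the main argument, can be read on its own.

\section{Convex sets in the plane and in higher dimensions}\label{sec:unbounded}

The following construction is from~\cite{GIMS}. We will adapt it in Section~\ref{sec:pairs}.

\begin{proof}[Proof of Theorem~\ref{thm:unbounded}]
Take distinct unit vectors $p_I\in\R^2$, one for each $I\subseteq[n]$, and put $C_i=\conv\{p_I: i\in I\}$. For small $\varepsilon>0$, the halfplane $h_I=\{x:\ip{p_I}{x}\le1-\varepsilon\}$ contains $p_J$ exactly when $J\ne I$. Hence it omits $I$. For $d\ge3$, the sets $C_i\times\{(i,0,\dots,0)\}\subseteq\R^2\times\R^{d-2}$ are pairwise disjoint, and $h_I\times\R^{d-2}$ omits $I$.
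\end{proof}

\section{Disjoint convex sets in the plane}\label{sec:disjoint}

A \emph{direction} is a point of the unit circle. An \emph{arc} is a connected subset of that circle, possibly empty.

\begin{definition}[Beating]
A set $A$ \emph{beats} a set $B$ in direction $u$ if there is a point $a\in A$ such that $\ip{u}{a-b}>0$ for all $b\in B$.
\end{definition}

Two sets cannot beat each other in the same direction. Given a shattered family $C_1,\dots,C_n$, let $u_I$ be the outer unit normal of a halfplane that omits $I$. A point outside this halfplane is further in direction $u_I$ than every point inside it. Thus
\begin{equation}\label{eq:beat}
C_i\text{ beats }C_j\text{ in direction }u_I\quad\text{whenever } i\in I\text{ and }j\notin I.
\end{equation}
In particular, $u_I\neq u_J$ if neither of $I,J$ contains the other.

Convexity and disjointness enter only through the next lemma.

\begin{lemma}[Arc]\label{lem:arc}
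Let $A$ and $B$ be disjoint non-empty convex sets in the plane. Some arc contains all directions in which $A$ beats $B$, and none in which $B$ beats $A$.
\end{lemma}

\begin{proof}
A separating line gives a direction $e$ with $\ip{e}{a-b}\ge0$ for all $a\in A$ and $b\in B$. Suppose that $A$ beats $B$ in direction $u$, by means of the point $a$. Then $u\ne-e$. Every $x$ on the shorter closed arc from $u$ to $e$ is a non-negative combination of $u$ and $e$, so $\ip{x}{a-b}\ge0$ for all $b\in B$. Hence $B$ beats $A$ nowhere on this arc. All these arcs contain $e$, so their union is an arc as required.
\end{proof}

Two pairs of directions \emph{cross} if they consist of four distinct points that alternate around the circle. In that case, every arc containing one pair meets the other.

\begin{proof}[Proof of Theorem~\ref{thm:disjoint}]
The three vertices of a triangle are shattered. Suppose that four pairwise disjoint convex sets $C_1,\dots,C_4$ are shattered. We drop braces from subscripts, and number the sets so that $u_1,u_2,u_3,u_4$ appear in this cyclic order.

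The points $u_2,u_4$ cut the circle into two open arcs, one containing $u_1$ and the other $u_3$. The point $u_{13}$ lies in one of them. Choose $i\in\{1,3\}$ with $u_i$ in the other. Then
\[
\{u_i,u_{13}\}\ \text{ crosses }\ \{u_2,u_4\}.
\]
Now $u_i,u_{13}$ cut the circle into two open arcs, one containing $u_2$ and the other $u_4$. The point $u_{24}$ lies in one of them. Choose $j\in\{2,4\}$ with $u_j$ in the other. Then
\[
\{u_i,u_{13}\}\ \text{ crosses }\ \{u_j,u_{24}\}.
\]
By~\eqref{eq:beat}, $C_i$ beats $C_j$ in both directions of the first pair, and $C_j$ beats $C_i$ in both directions of the second. This contradicts Lemma~\ref{lem:arc}.
\end{proof}

\section{Segments}\label{sec:segments}

For segments, which may intersect, two arcs take the place of one.

\begin{lemma}[Two arcs]\label{lem:two}
The directions in which a segment $A$ beats a segment $B$ form a union of two arcs.
\end{lemma}

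\begin{proof}
The segment $A$ beats $B$ exactly when one of its two endpoints does. A point $a$ beats $B$ in direction $u$ exactly when $\ip{u}{a-b}>0$ for both endpoints $b$ of $B$. Each of these two conditions defines an open half-circle or the empty set, so together they define an arc.
\end{proof}

\begin{lemma}\label{lem:count}
If $n$ segments in the plane are shattered, then $2^n-2\le4\binom n2$.
\end{lemma}

\begin{proof}
Let the segments be $C_1,\dots,C_n$. For a direction $u$, list the indices by decreasing value of $f_i(u)=\max_{x\in C_i}\ip{u}{x}$, putting the larger index first in a tie. For $i<j$, the index $i$ precedes $j$ exactly when $C_i$ beats $C_j$. By Lemma~\ref{lem:two}, their relative order changes at most four times as $u$ goes once around the circle.

Visit the directions $u_I$ in cyclic order and return to the start. Turn each list into the next by bubble sort: as long as two neighbours are in the wrong order for the next list, swap them. This swaps each pair on which the two lists disagree once, and no other pair. So the tour makes at most $4\binom n2$ swaps.

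Call the set of the first $k$ entries of a list a \emph{prefix}. A swap of neighbours changes only one prefix. By~\eqref{eq:beat}, every set $I\ne\emptyset,[n]$ is a prefix in direction $u_I$, and is not a prefix in direction $u_{[n]\setminus I}$. So each of these $2^n-2$ sets becomes a prefix at some swap of the tour, and no two do so at the same swap.
\end{proof}

For the lower bound we use symmetry, as in~\cite{GIMS}, and give coordinates in place of a drawing.

\begin{lemma}\label{lem:five}
Some family of five segments in the plane is shattered.
\end{lemma}

\begin{proof}
Take indices modulo $5$. Let $p_k$ be the unit vector at angle $k\cdot72^\circ$, and let $C_k$ join $p_k$ to $\frac12p_{k-2}$. For the direction $u$ at angle $\theta$,
\[
f_k(u)=\max\bigl\{\cos(\theta-k\cdot72^\circ),\ \tfrac12\cos(\theta-(k-2)\cdot72^\circ)\bigr\}.
\]
The halfplane $\ip{u}{x}\le c$ omits $\{k:f_k(u)>c\}$. The table gives the values to two decimals, and sets obtained by varying $c$.
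\[
\begin{array}{r|ccccc|l}
\theta & f_0&f_1&f_2&f_3&f_4&\text{omitted sets}\\ \hline
18^\circ &0.95&0.59&0.48&0.29&0.00&\{0\},\ \{0,1\},\ \{0,1,2\},\ \{0,1,2,3\}\\
0^\circ  &1.00&0.31&0.50&0.15&0.31&\{0,2\}\\
-18^\circ&0.95&0.29&0.48&0.00&0.59&\{0,2,4\}
\end{array}
\]
Every non-empty proper subset of $\mathbb Z_5$ is a cyclic shift of one of these six sets, and rotation by $72^\circ$ shifts the indices by one. The choices $c=2$ and $c=-2$ give the two remaining subsets.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:segments}]
Six shattered segments would give $62\le60$ by Lemma~\ref{lem:count}. Lemma~\ref{lem:five} provides five.
\end{proof}

\section{Number of intersections}\label{sec:pairs}

Lemma~\ref{lem:arc} is also useful when only some of the pairs are disjoint.

\begin{lemma}\label{lem:matching}
A shattered family of convex sets in the plane has no six distinct members $A_1,B_1,A_2,B_2,A_3,B_3$ with $A_k\cap B_k=\emptyset$ for $k=1,2,3$.
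\end{lemma}

\begin{proof}
Suppose it does, and let $\Gamma_k$ be the arc given by Lemma~\ref{lem:arc} for $A_k$ and $B_k$. Pick one set from each pair. By~\eqref{eq:beat}, there is a direction in which every picked set beats its partner. It lies in $\Gamma_k$ exactly when $A_k$ was picked. So all eight patterns of membership in $\Gamma_1,\Gamma_2,\Gamma_3$ occur, and the pattern changes at least eight times around the circle. Three arcs allow only six changes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pairs}]
Erd\H{o}s and Gallai~\cite{EG} proved that a graph on $n\ge 6$ vertices with no matching of three edges has at most $\max\{10,2n-3\}$ edges. By Lemma~\ref{lem:matching}, this applies to the graph of disjoint pairs. For $n\ge7$, at least $\binom n2-(2n-3)=\binom{n-2}2$ pairs therefore intersect.

To attain the bound, choose the vectors $p_I$ of Section~\ref{sec:unbounded} with both coordinates of absolute value at least $1/2$. Let the first coordinate be positive exactly when $n-1\in I$, and the second exactly when $n\in I$. Keep $C_1,\dots,C_{n-2}$, and replace $C_{n-1}$ and $C_n$ by the points $(3,0)$ and $(0,3)$. Then $h_I$ still omits $I$. The first $n-2$ sets lie in the unit disk, so only pairs among them can intersect.
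\end{proof}

\section{Open questions}

Theorem~\ref{thm:pairs} says nothing about segments, since at most five of them can be shattered. The question from~\cite{GIMS} of how few intersecting pairs five shattered segments can have is not settled here.

The same paper asks about convex polygons with at most $k$ vertices. For these, the proof of Lemma~\ref{lem:two} gives $k$ arcs, and the proof of Lemma~\ref{lem:count} gives $2^n-2\le kn(n-1)$ for a shattered family of size $n$. The construction of Section~\ref{sec:unbounded} has $k=2^{n-1}$. What is the least $k$ for which $n$ such polygons can be shattered?

\end{document}
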